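\documentclass[lettersize,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assump}{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\an}[1]{\|#1\|_{\rm a}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Sharp Stall Thresholds for Vector-Field-Guided Constraint Following with a Scalar Guidance Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In vector-field-guided constraint-following control, a bounded velocity error keeps a robot near its desired path, but the robot may still stop or run backward. This paper determines how large an error that takes. Let $f$ parameterize a $C^2$ path in $\R^m$, let the guidance gains be equal, and let the error be a time signal or a divergence-free field. For $m\le3$, almost every trajectory eventually moves forward forever if the error bound is below $b_*=\inf(\|f'\|+1/\|f'\|)$, whatever the curvature and the gain. On every closed path, constant errors of size arbitrarily close to $b_*$ create a stable standstill. For general $m$, with $v=\inf\|f'\|$, the guarantee extends to all such paths if and only if $(m-3)v^2\le m+1$. Otherwise the worst-case threshold is exactly $2(v^2+m)/\sqrt{4v^2+(m+1)^2}$, and the failure is a stable backward orbit. For an underactuated aircraft of known mass, the results give the exact disturbance force that the nominal controller tolerates on a closed path.
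\end{abstract}

\section{Introduction}
A robot that follows a path must stay near it and move along it. Since no timetable is imposed, the second task can be relaxed in favor of the first, which is a known advantage over trajectory tracking \cite{aguiar}. The same freedom permits a failure that no distance bound detects: the robot can remain close to the path and never finish a lap.

The singularity-free guiding vector field (GVF) of Yao \emph{et al.} \cite{yao} treats the path parameter as a virtual coordinate that reacts to the robot, much like the gradient update laws of maneuvering control \cite{skjetne}. Yin \emph{et al.} \cite{yin} impose this field on a mechanical system as a velocity constraint, the vector-field-guided constraint (VFC). They bound the distance to the path globally in terms of the VFC-following error, and they keep that error ultimately bounded under uncertainty. One of their reasons for using the VFC is that conventional geometric constraints do not produce motion along the path. Their theorem for uncertain systems, however, does not assert such motion, and it leaves a residual error that need not vanish.

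Other recent work on the GVF addresses prescribed physical speed \cite{xiao}, differentially flat dynamics \cite{gool}, and performance in wind \cite{ntouros}. The virtual coordinate is known to wait for a delayed robot, and \cite{ryzhov} quantifies this for a related field when a team is stopped or slowed down. Loss of headway has also been studied for winds that exceed an aircraft's airspeed \cite{furieri}, where the cause is an actuator limit. To our knowledge, it has not been asked how much velocity error the guidance law itself can absorb before progress is lost.

An equilibrium calculation suggests an answer, but excluding equilibria is not enough. We show that perpetual backward motions exist far below the error needed for a standstill. The question is whether they can occur for a set of initial states of positive measure. The answer depends on the dimension, and three is the critical value. For equal guidance gains, the contributions are as follows.

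\begin{itemize}
\item An explicit threshold is given below which almost every trajectory progresses, for errors that are time signals or divergence-free fields (Theorem~\ref{thm:main}). The path may be open, closed, or self-intersecting. Its curvature need not be bounded, and the gain may be arbitrarily small.
\item The threshold is shown to be sharp (Theorem~\ref{thm:sharp}). It is exact for each closed path in dimensions two and three. In every dimension, it is the exact worst case over paths with a given minimum speed.
\item For a class of mechanical systems with known inertia, a time-dependent disturbance force, and $m\le3$, the threshold gives the exact force margin of the nominal controller of \cite{yin} on closed paths. The adaptive robust controller is also shown to stall under a finite constant force (Theorem~\ref{thm:loop}).
\end{itemize}

The main proof uses the density method of Rantzer \cite{rantzer}; see \cite{angeli} for its use with disturbances. What is new is the particular density and the sharp inequality it satisfies.

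Section~\ref{sec:pre} recalls the framework and states the problem. Section~\ref{sec:main} contains the results, Section~\ref{sec:ex} evaluates them on examples, and Section~\ref{sec:con} concludes.

{\it Notation}: $\|\cdot\|$ is the Euclidean norm, and $|\mathcal E|$ is the Lebesgue measure of a set $\mathcal E$. For a signal, $\an{\beta}:=\limsup_{t\to\infty}\|\beta(t)\|$. For a field, $\an{\beta}:=\limsup_{t\to\infty}\sup_\zeta\|\beta(\zeta,t)\|$. We set $1/0=\infty$.

\section{Preliminaries and problem formulation}\label{sec:pre}
\subsection{Vector-field-guided constraint}
The desired path is parameterized by a nonconstant $f\in C^2(\R,\R^m)$, $m\ge2$. It is \emph{closed} if $f$ is periodic. Let $\zeta\in\R^m$ be the controlled position, $w$ the virtual coordinate, $\xi=(\zeta,w)$, and $\phi=\zeta-f(w)$. For a positive diagonal gain matrix $K$, the VFC is $\dot\zeta=\chi^{\rm s}:=f'(w)-K\phi$, and the VFC-following error is $\beta:=\dot\zeta-\chi^{\rm s}$. The motion obeys \cite{yin}
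\begin{equation}\label{sys}
\dot\zeta=f'(w)-K\phi+\beta,\qquad \dot w=1+f'(w)^\top K\phi .
\end{equation}
The factor $(-1)^m$ in \cite{yao,yin} has been removed by replacing $w$ with $(-1)^mw$.

\subsection{Constraint-following control}
Consider $M\ddot q+N=B\tau$ with $\tau\in\R^m$, where $N$ collects the Coriolis, gravitational, and disturbance forces. The constant matrix $A$ selects $m$ coordinates, $\zeta=Aq$. Bars denote nominal values, and $G:=A\bar M^{-1}\bar B$ is invertible. With identity weighting matrix, the control of \cite{yin} is
\begin{equation}\label{ctrl}
\tau=G^{-1}(\dot\chi^{\rm s}+A\bar M^{-1}\bar N)-\kappa G^\top\beta+p_3,\quad\kappa>0.
\end{equation}
The nominal control has $p_3=0$. The adaptive robust term $p_3$ is recalled in Subsection~\ref{sec:loop}.

\subsection{Problem formulation}
\subsubsection{Problem statement}
\begin{defn}
A solution of \eqref{sys} \emph{progresses} if $\dot w(t)>0$ for all sufficiently large $t$ and $w(t)\to\infty$.
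\end{defn}

\begin{defn}
An error $\beta(\zeta,t)$ is \emph{admissible} if it is bounded, $\beta$ and $\partial\beta/\partial\zeta$ are continuous, and $\dv_\zeta\beta=0$.
\end{defn}

Every bounded continuous signal $\beta(t)$ is admissible, however fast it varies. So is the drift caused by a bounded smooth incompressible flow. The problem is to find the largest bound on $\an\beta$ under which, for each admissible error, almost every solution progresses.

\begin{assump}\label{as:k}
$K=kI$ with $k>0$.
\end{assump}

\begin{remark}\label{rem:scale}
All examples in \cite{yin} satisfy Assumption~\ref{as:k}. Multiplying $t$, $\zeta$, and $w$ by $k$, and replacing $f$ by $kf(\cdot/k)$, gives \eqref{sys} with $k=1$ and leaves the values of $f'$, $\beta$, and $\dot w$ unchanged. Proofs about \eqref{sys} under Assumption~\ref{as:k} therefore take $k=1$.
\end{remark}

\subsubsection{Solution strategy}
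At an equilibrium of \eqref{sys} we have $K\phi=f'+\beta$, hence $1+\|f'\|^2+f'^\top\beta=0$. A standstill thus requires $\|\beta\|\ge b_*$, where
\begin{equation}\label{bstar}
b_*:=\inf_w\Big(\|f'(w)\|+\frac1{\|f'(w)\|}\Big)\ge2 .
\end{equation}
We first show that below $b_*$ the surface $\dot w=0$ can be crossed in only one direction. The only remaining failure is then to move backward forever, and a weighted volume is used to show that such solutions are exceptional.

\section{Main results}\label{sec:main}
\subsection{Progress analysis}
In this subsection, $\beta(t)$ is any bounded continuous error along a solution. It may be generated by feedback.

\begin{proposition}[Mean rate]\label{prop:mean}
For every positive diagonal $K$, solutions of \eqref{sys} exist for all $t\ge0$, and
\begin{equation}\label{mean}
\limsup_{t\to\infty}|w(t)/t-1|\le\an\beta/2 .
\end{equation}
Moreover, $\|\phi(t)\|\le C$ and $|w(t)|\le C(1+t)$, where $C$ is uniform over bounded sets of initial states and over errors with a common bound.
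\end{proposition}
\begin{proof}
As in \cite[proof of Proposition~2]{yin}, the function $V=\frac12\phi^\top K\phi$ satisfies
\[
\dot V=-\|K\phi\|^2-(\dot w-1)^2+(K\phi)^\top\beta .
\]
Hence $\dot V\le-k_{\min}V+\frac12\|\beta\|^2$, where $k_{\min}$ is the least gain, and $\phi$ is bounded. Also $\dot V\le-(\dot w-1)^2+\frac14\|\beta\|^2$. If $\|\beta\|\le b$ from time $t_1$ on, the Cauchy--Schwarz inequality gives
\[
|w(t_1+T)-w(t_1)-T|^2\le T\big(V(t_1)+b^2T/4\big).
\]
All claims follow.
\end{proof}

\begin{remark}
Thus $\an\beta<2$ forces $w\to\infty$ on every path. This is only a small sharpening of the completeness estimate in \cite{yin}, which would give $\sqrt2$ in place of $2$. For a guarantee covering \emph{every} solution, the constant $2$ cannot be improved, however large $b_*$ is; see Theorem~\ref{thm:sharp}(c).
\end{remark}

From now on Assumption~\ref{as:k} holds. With $k=1$, put
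\begin{gather*}
u=f'(w),\qquad s=\dot w=1+u^\top\phi,\qquad R=\|\phi\|^2,\\
g=1+\|u\|^2+u^\top\beta,\qquad h=\frac{\partial s}{\partial w}=f''(w)^\top\phi-\|u\|^2 .
\end{gather*}
Differentiating along \eqref{sys} gives
\begin{align}
\dot\phi&=-\phi+(1-s)u+\beta,\label{phidot}\\
\dot R&=-2\big(R+(1-s)^2-\phi^\top\beta\big),\label{Rdot}\\
\dot s&=(h-1)s+g.\label{sdot}
\end{align}
In \eqref{sdot}, $f''$ is multiplied by $s$, so curvature has no effect at the instant when $w$ stops.

\begin{proposition}[No reversal]\label{prop:oneway}
Under Assumption~\ref{as:k}, let $\|\beta(t)\|\le b<b_*$ for $t\ge t_1$. If $\dot w(t_1)\ge0$, then $\dot w(t)>0$ for all $t>t_1$ and the solution progresses. If, in addition, $\Gamma:=\sup_w\|f''\|/(1+\|f'\|^2)$ is finite, then
\begin{equation}\label{rate}
\liminf_{t\to\infty}\dot w(t)\ge\frac{1-b/b_*}{1+\Gamma b/k}.
\end{equation}
\end{proposition}
\begin{proof}
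By \eqref{bstar}, $g\ge(1+\|u\|^2)(1-b/b_*)>0$. Variation of constants in \eqref{sdot} gives $s>0$ for $t>t_1$. Consequently,
\[
\dot s\ge(1+\|u\|^2)\big[1-b/b_*-(1+\Gamma\|\phi\|)s\big].
\]
By \eqref{Rdot}, $\limsup\|\phi\|\le b$, and \eqref{rate} follows. For a general path, suppose the increasing function $w$ were bounded. Then the same argument would apply with $\Gamma$ computed on a compact interval, and \eqref{rate} would give a contradiction.
\end{proof}

\subsection{Almost global progress}
Let $v:=\inf_w\|f'(w)\|$, and define
\begin{equation}\label{bm}
b_m:=\begin{cases}
b_*, & (m-3)v^2\le m+1,\\[3pt]
\dfrac{2(v^2+m)}{\sqrt{4v^2+(m+1)^2}}, & \text{otherwise}.
\end{cases}
\end{equation}
The first case always applies when $m\le3$ or $v\le1$. If $v>1$, then $b_*=v+1/v$. The following inequality covers both cases of \eqref{bm} and shows that $b_m<b_*$ in the second.

\begin{lemma}[Density inequality]\label{lem}
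Let $v>1$, $p\ge2v^2/(v^2-1)$, and
\[
S=\sqrt{v^2+p^2},\qquad b_0=(v^2+2p-1)/S .
\]
Then $b_0\le v+1/v$, with equality if and only if $p=2v^2/(v^2-1)$. Moreover, there are constants $\gamma>0$ and $R_0\le v^{-2}$ with the following property. If $\|u\|\ge v$, $u^\top\phi=-(1+c)$ with $c>0$, and $R=\|\phi\|^2>R_0$, then
\begin{multline}\label{key}
1+\|u\|^2-2(p-1)c+\lambda\big(R+(1+c)^2\big)\\
\ge b_0\|u-\lambda\phi\|,\qquad \lambda:=\frac{2\gamma c}{R-R_0}.
\end{multline}
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\begin{theorem}[Almost global progress]\label{thm:main}
Under Assumption~\ref{as:k}, let $\beta$ be admissible with $\an\beta<b_m$. Then the solution of \eqref{sys} progresses for almost every $\xi(0)\in\R^{m+1}$. If $v\le1$, it progresses for every $\xi(0)$.
\end{theorem}
\begin{proof}
Choose $b<b_m$ and $t_1$ such that $\|\beta(\zeta,t)\|\le b$ for all $\zeta$ and all $t\ge t_1$. Let $\mathcal B$ be the Borel set of states at time $t_1$ whose solutions have $s(t)<0$ for all $t\ge t_1$. All other solutions progress, by Proposition~\ref{prop:oneway}. The flow from time $0$ to time $t_1$ is a $C^1$ diffeomorphism onto its image. It therefore suffices to show that $|\mathcal B|=0$, and that $\mathcal B$ is empty if $v\le1$.

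Along a solution from $\mathcal B$, put $c=-s>0$ and $r=\|\phi\|$. Since $u^\top\phi=-(1+c)$, we have $r\|u\|>1$, and \eqref{Rdot} gives
\begin{equation}\label{rdot}
\dot r\le b-r-1/r .
\end{equation}

\emph{Step 1: the case $v\le1$.} If $\sup\|f'\|\ge1$, continuity gives $b_*=2\le r+1/r$. Otherwise $r>1/\|u\|>1$, and again $r+1/r\ge b_*$. Thus $\dot r\le b-b_*<0$ forever, which is impossible. Hence $\mathcal B$ is empty.

\emph{Step 2: a lower bound on $R$.} Let $v>1$, and apply Lemma~\ref{lem} with
\[
p=\max\Big\{\frac{m+1}2,\ \frac{2v^2}{v^2-1}\Big\}.
\]
Then $b_0=b_m$ and $2(p-1)\ge m-1$. Since $b<v+1/v$, some $r_1\in(1/v,1)$ satisfies $r_1+1/r_1>b$. If $r\le r_1$ at some time, \eqref{rdot} drives $r$ to zero in finite time, which is impossible. So $R>r_1^2>R_0$ along all solutions from $\mathcal B$.

\emph{Step 3: weighted volume grows.} The divergence of \eqref{sys} is $h-m$. By Liouville's formula, the Jacobian $D(t)=\det(\partial\xi(t)/\partial\xi(t_1))>0$ satisfies $\dot D=(h-m)D$. Define
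\[
\Psi=c\,(R-R_0)^\gamma/D>0 .
\]
Equation \eqref{sdot} reads $\dot c=(h-1)c-g$. Together with \eqref{Rdot} and \eqref{key}, it gives
\begin{align*}
-c\,\dot\Psi/\Psi&=g-(m-1)c+\lambda\big(R+(1+c)^2-\phi^\top\beta\big)\\
&\ge b_0\|u-\lambda\phi\|+(u-\lambda\phi)^\top\beta\\
&\ge(b_0-b)v .
\end{align*}
The last step uses $\|u-\lambda\phi\|\ge\|u\|$, which holds because $u^\top\phi<0$. Hence $\dot\Psi\le-\delta/D$ with $\delta=(b_0-b)v(r_1^2-R_0)^\gamma>0$, and
\begin{equation}\label{int}
\int_{t_1}^\infty\frac{{\rm d}t}{D(t)}\le\frac{\Psi(t_1)}\delta .
\end{equation}

\emph{Step 4: the available volume is too small.} Let $\mathcal E$ be the intersection of $\mathcal B$ with a ball. The map $(\zeta,w)\mapsto(\phi,w)$ preserves volume. By Proposition~\ref{prop:mean}, the image of $\mathcal E$ at time $t$ therefore has measure $\int_{\mathcal E}D\,{\rm d}\xi\le C'(1+t)$. The Cauchy--Schwarz inequality yields
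\[
\frac{|\mathcal E|^2}{C'(1+t)}\le\int_{\mathcal E}\frac{{\rm d}\xi}{D(t)} .
\]
Since $\Psi(t_1)$ is bounded on $\mathcal E$, the right side is integrable over $[t_1,\infty)$ by \eqref{int} and Tonelli's theorem. The left side is integrable only if $|\mathcal E|=0$. Thus $|\mathcal B|=0$.
\end{proof}

\begin{remark}
The density in the sense of \cite{rantzer} is
\[
|\dot w|^{-1}\big(\|\phi\|^2-R_0\big)^{-\gamma}.
\]
Its first factor cancels $h$, the only term containing $f''$. This is why no curvature bound is needed. The density is not integrable near $\dot w=0$, so Step~4 replaces the usual integrability hypothesis.
\end{remark}

\begin{remark}\label{rem:gain}
There is an easier high-gain regime. If $\an\beta<b<b_*$ and $k>\Gamma b$, then eventually $h<1$. By \eqref{sdot}, $\dot s\ge g\ge1-b/b_*$ while $s<0$, so every solution progresses. Theorem~\ref{thm:main} requires no relation between gain and curvature.
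\end{remark}

\subsection{Sharpness of the threshold}
\begin{theorem}[Stall and reversal]\label{thm:sharp}
Let Assumption~\ref{as:k} hold, with any $k>0$.
\begin{enumerate}
\item[(a)] Let $f'$ be periodic and nonconstant, as it is for every closed path. For each $b>b_*$, there is a constant $\beta$ with $b_*\le\|\beta\|<b$ for which \eqref{sys} has an exponentially stable equilibrium.
\item[(b)] Let $(m-3)v^2>m+1$ and $b>b_m$. There are a circle with $\|f'\|\equiv v$ and a smooth, compactly supported, divergence-free field $\beta(\zeta)$ with $\sup\|\beta\|<b$ such that $\dot w$ tends to a negative constant from a nonempty open set of initial states.
\item[(c)] Let $m\ge2$, $v>1$, and $b>2$. There are a circle with $\|f'\|\equiv v$ and a periodic signal with $\sup\|\beta\|<b$ for which some solution has $\dot w$ constant and negative.
\end{enumerate}
\end{theorem}
\begin{proof}
See the Appendix.
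\end{proof}

\begin{remark}
By (a), Theorem~\ref{thm:main} is exact for each closed path in the first case of \eqref{bm}. By (b), it is exact in the second case as a worst case over paths with the given $v$. Individual paths can then do better, as Remark~\ref{rem:gain} shows. Part (c) shows that ``almost every'' cannot be replaced by ``every'' for any $v>1$, even in the plane.
\end{remark}

Part (b) uses a position-dependent error. In high dimensions, constant errors also cause stable reversal below $b_*$.

\begin{proposition}[Reversal by a constant error]\label{prop:helix}
Under Assumption~\ref{as:k}, let $m\ge3$ be odd, $v>1$, and $b>2+2(v^2-1)/(m-1)$. There are an open path with $\|f'\|\equiv v$ and a constant error with $\|\beta\|<b$ such that $\dot w$ tends to a negative constant from a nonempty open set of initial states.
\end{proposition}
\begin{proof}
Write $m=2n+1$ and regard $\R^m$ as the real space $\R\times\mathbb C^n$. Let $a^2=(v^2-1)/n$, and choose $c>a^2/2$ with $2(1+c)<b$. For large $\nu$, put
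\begin{gather*}
\Omega=\diag(0,i\nu,2i\nu,\dots,ni\nu),\quad u_0=(1,a,\dots,a),\\
f'(w)=e^{-\Omega w/c}u_0,\quad\beta=(-b_1,0,\dots,0),\\
b_1=(1+c)\Big(2+\sum_{j=1}^n\frac{a^2}{1+j^2\nu^2}\Big)<b .
\end{gather*}
By \eqref{phidot}, the variable $y=e^{\Omega w/c}\phi$ obeys
\[
\dot y=(s/c)\Omega y-y+(1-s)u_0+\beta,\qquad s=1+u_0^\top y .
\]
The point $y_0=(I+\Omega)^{-1}((1+c)u_0+\beta)$ has $s=-c$ and is an equilibrium. Its Jacobian is $-\Omega-I+(\Omega y_0/c-u_0)u_0^\top$, and
\[
\Omega y_0/c-u_0\to(-1,a/c,\dots,a/c)\quad\text{as }\nu\to\infty .
\]
The fixed skew-symmetric matrix $\Omega/\nu$ has simple eigenvalues. By first-order perturbation, the real parts of the Jacobian's eigenvalues tend to $-2$ for the axis and to $-1+a^2/(2c)<0$ for each plane. So $y_0$ is exponentially stable for large $\nu$.
\end{proof}

For fixed $v$, this bound and $b_m$ both equal $2+2(v^2-1)/m+O(m^{-2})$. For $v=2$ and $m=15$, a constant error of size below $2.43$ already causes reversal, although $b_*=2.5$.

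\subsection{Closed-loop force margins}\label{sec:loop}
\begin{assump}\label{as:mech}
$M=\bar M$, $B=\bar B$, and $GG^\top=I$. The term $d:=A\bar M^{-1}(\bar N-N)$ is a bounded continuous function of time only. The coordinates of $q$ outside $\zeta$, and their velocities, do not escape in finite time.
\end{assump}

A constant uncertainty envelope is then valid in \cite[Assumption~4]{yin}. With this envelope, the adaptive robust action of \cite{yin} is
\begin{equation}\label{adapt}
p_3=\frac{-\hat\alpha^2G^\top\beta}{\max\{\mu,\hat\alpha\|\beta\|\}},\quad
\dot{\hat\alpha}=\frac{\ell_1\|\beta\|^2}{\max\{\varepsilon,\|\beta\|\}}-\ell_2\hat\alpha,
\end{equation}
where $\mu,\varepsilon,\ell_1,\ell_2,\hat\alpha(0)>0$.

\begin{theorem}[Force margins]\label{thm:loop}
Let Assumptions~\ref{as:k} and \ref{as:mech} hold, and let $m\le3$.
\begin{enumerate}
\item[(a)] If $\an d<\kappa b_*$, then under \eqref{ctrl}, with $p_3=0$ or with \eqref{adapt}, the solution progresses for almost every $(q(0),\dot q(0),w(0))$.
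\item[(b)] Let $f'$ be periodic and nonconstant. For $p_3=0$, there are constant $d$ with $\|d\|$ arbitrarily close to $\kappa b_*$ for which the $(\zeta,w,\beta)$-dynamics has an exponentially stable equilibrium.
\item[(c)] For \eqref{adapt} with $\varepsilon<b_*$ and $\mu<\ell_1b_*^2/\ell_2$, statement (b) holds for the $(\zeta,w,\beta,\hat\alpha)$-dynamics with $\kappa$ replaced by $\kappa+\ell_1/\ell_2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Substituting \eqref{ctrl} into the dynamics gives
\begin{equation}\label{betadot}
\dot\beta=-\kappa\beta+Gp_3+d(t).
\end{equation}
The term $Gp_3$ depends only on $(\beta,\hat\alpha)$, and $\beta^\top Gp_3\le0$. For fixed $\beta(0)$ and $\hat\alpha(0)$, the error is thus a bounded signal that is independent of $\xi(0)$, with $\an\beta\le\an d/\kappa$. Theorem~\ref{thm:main} applies to each such signal. Replacing the coordinate $\dot\zeta$ by $\beta$ preserves volume, so Fubini's theorem proves (a).

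Let $\beta_0$ be given by Theorem~\ref{thm:sharp}(a). For (b), take $d=\kappa\beta_0$, which makes $\beta_0$ exponentially stable in \eqref{betadot}. For (c), take $d=(\kappa+\ell_1/\ell_2)\beta_0$. Near $(\beta,\hat\alpha)=(\beta_0,\ell_1\|\beta_0\|/\ell_2)$, the equations are
\[
\dot\beta=-\kappa\beta-\hat\alpha\beta/\|\beta\|+d,\qquad\dot{\hat\alpha}=\ell_1\|\beta\|-\ell_2\hat\alpha .
\]
This point is an equilibrium with the Hurwitz characteristic polynomial $(z+\kappa+\ell_1/\ell_2)^{m-1}[(z+\kappa)(z+\ell_2)+\ell_1]$. In both cases the full Jacobian is block triangular with Hurwitz diagonal blocks.
\end{proof}

\begin{remark}
Under the general uncertainties of \cite{yin}, $\beta$ depends on the full state and Theorem~\ref{thm:main} need not apply. Propositions~\ref{prop:mean} and \ref{prop:oneway} still do. For example, initialize $w$ at a nearest point of the path, so that $\dot w(0)=1$. Under Assumption~\ref{as:k}, any control that keeps $\sup_t\|\beta(t)\|<b_*$ then gives $\dot w>0$ at all times and $w\to\infty$.
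\end{remark}

\section{Examples}\label{sec:ex}
The values below are obtained from the formulas, without simulation.

\subsection{An underactuated aircraft}
Consider the planar vertical take-off and landing aircraft of \cite{yin}, with known inertia, known mass $1$\,kg, and time-dependent disturbances. With roll angle $\theta_{\rm r}$,
\[
G=\begin{bmatrix}-\sin\theta_{\rm r}&\cos\theta_{\rm r}\\ \cos\theta_{\rm r}&\sin\theta_{\rm r}\end{bmatrix}
\]
is orthogonal. The roll acceleration is bounded on bounded time intervals, so Assumption~\ref{as:mech} holds. We use the gains $k=1$, $\kappa=5$, $\ell_1=0.5$, $\ell_2=0.1$, and $\varepsilon=1$ of \cite{yin}, and any $\mu<20$.

The sinusoid $f=(w,\sin w)$ has $\min\|f'\|=1$. On the Cassini oval of \cite{yin}, $\|f'\|^2$ takes the values $0.9225$ and $18.9225$. Both paths therefore have $b_*=2$. The exact margin of the nominal control is $10$\,N, and a constant force of about $20$\,N can stop the aircraft under \eqref{adapt}. The path-following error remains bounded in this standstill, in agreement with \cite[Theorem~2]{yin}.

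For the lemniscate $f=3\cos w\,(1,\sin w)/(1+\sin^2w)$, one finds $\|f'\|=3/\sqrt{1+\sin^2w}$. Thus $b_*=11/(3\sqrt2)\approx2.593$, and the two forces are about $12.96$\,N and $25.93$\,N. Here $\Gamma\ge0.9$, so neither Proposition~\ref{prop:mean} nor Remark~\ref{rem:gain} covers errors between $2$ and $b_*$. Theorem~\ref{thm:main} does.

Increasing $k$ reduces the bound on the distance to the path but leaves the margin $\kappa b_*$ unchanged. Reparameterization changes it: $f=(3w,\sin3w)$ has $b_*=10/3$. Arc length parameterization always gives the smallest possible value, $b_*=2$.

\subsection{Joint-space paths of manipulators}
For three joints, $b_3=b_*$ at every speed. For four, six, and seven joints, $b_m=b_*$ exactly when $v^2\le5$, $v^2\le7/3$, and $v^2\le2$, respectively. With $m=7$ and $v=3$, a standstill needs an error of at least $10/3$. Divergence-free errors just above $b_7=16/5$ can nevertheless make a backward orbit attracting.

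\section{Conclusion}\label{sec:con}
For equal guidance gains, this paper has determined the VFC-following error up to which almost every trajectory keeps moving along the path, for time signals and divergence-free fields. On closed paths in the plane and in space, the threshold is the smallest error that admits a standstill. From dimension four on, sufficiently fast paths can fail earlier through stable reversal, at a worst-case level given in closed form.

Three questions remain open: the threshold for unequal gains, the exact threshold for pure time signals in the second case of \eqref{bm}, and the exact force margin of the adaptive control, which Theorem~\ref{thm:loop} only brackets.

\begin{thebibliography}{99}
\bibitem{aguiar} A.~P. Aguiar, J.~P. Hespanha, and P.~V. Kokotovi\'c, ``Performance limitations in reference tracking and path following for nonlinear systems,'' \emph{Automatica}, vol.~44, no.~3, pp.~598--610, 2008.
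\bibitem{yao} W.~Yao, H.~G. de~Marina, B.~Lin, and M.~Cao, ``Singularity-free guiding vector field for robot navigation,'' \emph{IEEE Trans. Robot.}, vol.~37, no.~4, pp.~1206--1221, 2021.
\bibitem{skjetne} R.~Skjetne, T.~I. Fossen, and P.~V. Kokotovi\'c, ``Robust output maneuvering for a class of nonlinear systems,'' \emph{Automatica}, vol.~40, no.~3, pp.~373--383, 2004.
\bibitem{yin} H.~Yin, X.~Li, Y.~Liu, W.~Yao, and Y.~Wang, ``Vector-field-guided constraint-following control for geometric path following of uncertain mechanical systems,'' arXiv:2603.09472.
\bibitem{xiao} Z.~Xiao \emph{et al.}, ``Decoupling physical speed from path parameterization in singularity-free guiding vector fields,'' arXiv:2609.19726.
\bibitem{gool} J.~P. van Gool, H.~G. de~Marina, B.~Jayawardhana, and S.~Ahmed, ``Flatness-based geometric path following via guiding vector fields,'' arXiv:2610.08486.
\bibitem{ntouros} E.~Ntouros and E.~J.~J. Smeur, ``Guiding vector field-based guidance under wind disturbances applied to a tailsitter UAV,'' arXiv:2601.12987.
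\bibitem{ryzhov} N.~Ryzhov Rando, J.~Hinojosa Hidalgo, J.~Bautista Villar, and H.~G. de~Marina, ``Path following for formations: Guiding vector fields in relative coordinates,'' arXiv:2612.40231.
\bibitem{furieri} L.~Furieri, T.~Stastny, L.~Marconi, R.~Siegwart, and I.~Gilitschenski, ``Gone with the wind: Nonlinear guidance for small fixed-wing aircraft in arbitrarily strong windfields,'' in \emph{Proc. Amer. Control Conf.}, 2017.
\bibitem{rantzer} A.~Rantzer, ``A dual to Lyapunov's stability theorem,'' \emph{Syst. Control Lett.}, vol.~42, no.~3, pp.~161--168, 2001.
\bibitem{angeli} D.~Angeli, ``An almost global notion of input-to-state stability,'' \emph{IEEE Trans. Autom. Control}, vol.~49, no.~6, pp.~866--874, 2004.
\end{thebibliography}

\appendix
\subsection*{Proof of Lemma \ref{lem}}
Note that $p>2$. Define
\begin{gather*}
\theta=\frac{b_0}S,\quad x_*=\frac{\theta p}2,\quad c_*=x_*-1=\frac{(p-2)v^2-p}{2S^2}\ge0,\\
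\gamma=\frac{pS}v-1>0,\qquad R_0=x_*(x_*-\theta)-\gamma\theta c_*,
\end{gather*}
and $E=1+v^2-b_0v$. Expansion gives
\begin{equation}\label{Eid}
(1+v^2)^2-b_0^2v^2=\frac{((p-2)v^2-p)^2}{S^2}=4S^2c_*^2 .
\end{equation}
Hence $E\ge0$, with equality exactly when $c_*=0$. This proves the first claim.

Treat $c,\lambda\ge0$ as independent variables. Put $x=1+c$, $\sigma=\theta\lambda/2$, and
\begin{align*}
P&=1+v^2+2(\gamma+1-p)c+\lambda(R_0+x^2),\\
Y&=v^2+2\lambda(x+\gamma c)+\lambda^2R_0,\\
Z&=v+(S-v)\sigma,\qquad F=P-\tfrac{b_0}2(Z+Y/Z).
\end{align*}
We claim that
\begin{equation}\label{sos}
F=\lambda(c-c_*)^2+\frac{(\sigma-1)^2}Z\big[2p(S-v)c+vE\big].
\end{equation}
The function $F-\lambda(c-c_*)^2$ is affine in $c$. Its slope is
\begin{multline*}
2(\gamma+1-p)+2\lambda x_*-\frac{b_0\lambda(1+\gamma)}Z\\
=\frac{2p}{vZ}\big[(S-v+v\sigma)Z-S^2\sigma\big]=\frac{2p(S-v)(\sigma-1)^2}Z .
\end{multline*}
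Its value at $c=0$ is $Q(\sigma)/Z$, where
\begin{align*}
Q={}&Z\big[1+v^2+\lambda(1+R_0-c_*^2)\big]\\
&-\tfrac{b_0}2\big(Z^2+v^2+2\lambda+\lambda^2R_0\big)
\end{align*}
is a polynomial in $\sigma$ of degree at most two, with $Q(0)=vE$.

At $(c,\sigma)=(c_*,1)$ we have $\lambda x_*=p$ and $\lambda R_0=(p-2)x_*-2\gamma c_*$. Hence $Y=S^2=Z^2$ and $P=b_0S$, so $F=0$ there. At the same point,
\[
\partial F/\partial\lambda=R_0+x_*^2-\theta(x_*+\gamma c_*+\lambda R_0)=0,
\]
because $\theta\lambda=2$. It follows that $Q(1)=Q'(1)=0$. Thus $Q=vE(\sigma-1)^2$, which proves \eqref{sos}. In particular, $F\ge0$.

To bound $R_0$, write the identity $Q'(0)=-2vE$ as
\[
v(1+R_0-c_*^2)=b_0-\tfrac12\theta(S+v)E .
\]
Since $b_0\le v+1/v$ and $S\ge v$, this gives $R_0\le v^{-2}+c_*^2-\theta E$. By \eqref{Eid}, $E\ge2S^2c_*^2/(1+v^2)$. Also $\theta S^2=v^2+2p-1\ge1+v^2$. Hence $\theta E\ge c_*^2$ and $R_0\le v^{-2}$.

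Finally, take $u,\phi,\lambda$ as in the statement, and let $\Delta=\|u\|^2-v^2\ge0$. Since $\lambda R=2\gamma c+\lambda R_0$, the left side of \eqref{key} equals $P+\Delta$, and $\|u-\lambda\phi\|^2=Y+\Delta$. Using $F\ge0$ and $b_0\le2v\le2Z$, we obtain
\[
b_0\sqrt{Y+\Delta}\le\frac{b_0}2\Big(Z+\frac{Y+\Delta}Z\Big)\le P+\Delta .
\]
This is \eqref{key}. \hfill$\square$

\subsection*{Proof of Theorem \ref{thm:sharp}}
\emph{Part (a).} The infimum \eqref{bstar} is attained at some $w_*$, where $f'\ne0$. We first arrange that
\begin{enumerate}
\item[(i)] $f'^\top f''\ge0$ at $w_*$;
\item[(ii)] $f'$ is not constant on any interval $[w_*-\epsilon,w_*]$.
\end{enumerate}
If $\|f'(w_*)\|\ne1$, minimality gives $f'^\top f''=0$. If $\|f'(w_*)\|=1$ and (i) fails, move $w_*$ to the next point where $\|f'\|=1$. That point exists by periodicity and satisfies (i). If (ii) fails, move $w_*$ to the left end of the maximal interval on which $f'$ is constant. This end is finite, and $f''=0$ there.

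Let $e=f'(w_*)/\|f'(w_*)\|$. Near $w_*$, the function
\[
\Lambda(w)=\frac{1+\|f'(w)\|^2}{e^\top f'(w)}
\]
satisfies $\Lambda\ge b_*=\Lambda(w_*)$. If $\Lambda\equiv b_*$ on an interval, then $f'$ is a positive multiple of $e$ there and $\|f'\|+1/\|f'\|=b_*$, so $f'$ is constant. By (ii) and the mean value theorem, there are therefore points $w_0$ arbitrarily close to $w_*$ with $\Lambda'(w_0)<0$. By (i), one of them satisfies $\Lambda(w_0)<b$ and $a:=u^\top(f''(w_0)+u)>0$, where $u=f'(w_0)$.

Take $\beta=-\Lambda(w_0)e$. Then $g(w)=e^\top f'(w)\,(\Lambda(w)-\Lambda(w_0))$, so $g(w_0)=0$ and $\eta:=-g'(w_0)>0$. The state with $w=w_0$ and $\phi=u+\beta$ is an equilibrium. Since $g'=f''^\top(2u+\beta)$, we have $h=-\eta-a$ there. The Jacobian
\[
\begin{bmatrix}-I&f''+u\\ u^\top&h\end{bmatrix}
\]
has characteristic polynomial $(z+1)^{m-1}[z^2+(1+\eta+a)z+\eta]$, which is Hurwitz.

\emph{Backward solutions on circles.} Identify the first two coordinates of $\R^m$ with $\mathbb C$. Let $\theta\ge0$ and $x=1+c>1$ satisfy
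\begin{equation}\label{feas}
1-\theta/x>v^{-2}.
\end{equation}
Then there are real-linearly independent $u_0,\phi_0\in\mathbb C$ with
\[
\|u_0\|=v,\qquad u_0^\top\phi_0=-x,\qquad\|\phi_0\|^2=x(x-\theta).
\]
Put $\beta_0=2\phi_0-\theta u_0$. The vector $-\phi_0+xu_0+\beta_0=\phi_0+(x-\theta)u_0$ is nonzero and orthogonal to $\phi_0$. It therefore equals $i\nu\phi_0$ for a real $\nu\ne0$. Let $\omega=-\nu/c$ and $f(w)=u_0e^{i\omega w}/(i\omega)$. By \eqref{phidot},
\begin{equation}\label{orbit}
w=-ct,\qquad\phi=\phi_0e^{i\nu t},\qquad\beta=\beta_0e^{i\nu t}
\end{equation}
solves \eqref{sys}. Along this solution, \eqref{sdot} gives $h=1+g/c$, and
\begin{equation}\label{values}
\|\beta\|^2=\theta^2v^2+4x^2,\qquad g=1+v^2-\theta v^2-2x .
\end{equation}

\emph{Part (c).} Take $\theta=0$ and $1<x<b/2$.

\emph{Part (b).} Let $p=(m+1)/2$ and $S=\sqrt{v^2+p^2}$. The hypothesis reads $(p-2)v^2>p$. Take $\theta$ slightly larger than $b_m/S<1$, and $x=\theta p/2$. Then \eqref{feas} holds and $c>c_*>0$, with $c_*$ as in the proof of Lemma~\ref{lem}. By \eqref{values},
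\[
\|\beta_0\|=\theta S,\qquad T:=h-m=S(b_m-\theta S)/c<0 .
\]
For $\theta$ close enough to $b_m/S$, we have $\theta S<b$ and $h-x=m+T-x>0$. It remains to extend the error in \eqref{orbit} to a divergence-free field that makes this orbit attracting, with an arbitrarily small increase in norm.

Use cylindrical coordinates $\zeta=(\varrho e^{i\vartheta},y)$, $y\in\R^{m-2}$. On \eqref{orbit}, $u^\top\zeta=-x\ne0$, so $\zeta$ traces a circle of radius $\varrho_0>0$. Put $n=(\varrho-\varrho_0,y)\in\R^{m-1}$. For small $\epsilon\in(0,\varrho_0)$, choose a smooth $\psi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes beyond $\epsilon$, and satisfies $-1\le\sigma\psi'(\sigma)\le0$. A slowly decreasing function of $\log\sigma$ has these properties.

Let $X(n)$ be a divergence-free homogeneous polynomial field of degree $j\in\{0,1\}$. Let $X_\perp$ be its component orthogonal to $n$. Then
\[
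\dv X_\perp=-(m+j-2)\,n^\top X/\|n\|^2,
\]
so the smooth field
\[
\widetilde X=\psi(\|n\|)X+\frac{\|n\|\psi'(\|n\|)}{m+j-2}X_\perp
\]
is divergence-free. It equals $X$ near $0$ and vanishes for $\|n\|\ge\epsilon$. The components of $X$ along and across $n$ are multiplied by numbers in $[-1,1]$, so $\|\widetilde X\|\le\|X\|$.

Let $\beta_\varrho$ and $\beta_\vartheta$ be the constant radial and azimuthal components of the error in \eqref{orbit}. Define $X_0=(\beta_\varrho,0)$ and
\[
X_1=(1+T/m)\big(-(m-2)(\varrho-\varrho_0),\,y\big).
\]
Both are divergence-free in $n$. For a real parameter $L$, set
\[
\beta=\frac{\varrho_0}\varrho(\widetilde X_0+\widetilde X_1)+\psi(\|n\|)\big(\beta_\vartheta+L(\varrho-\varrho_0)\big)e_\vartheta ,
\]
where the first term gives the radial and $y$-components and $e_\vartheta$ is the azimuthal unit vector. This field is smooth, compactly supported, and divergence-free in $\R^m$. It agrees with \eqref{orbit} on the orbit. For fixed $L$, its norm is at most $\theta S+O(\epsilon)$.

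By rotational symmetry, $(\varrho,\alpha,y)$ with $\alpha=\vartheta-\omega w$ obeys an autonomous system, and \eqref{orbit} is an equilibrium of that system. Its Jacobian does not depend on $\epsilon$. The trace of the Jacobian is the divergence of \eqref{sys}, namely $T$. The linearized $y$-equation is $\dot y=(T/m)y$, so the $(\varrho,\alpha)$-block has trace $2T/m<0$.

On the orbit, $\zeta^\top f''=\phi^\top f''-v^2=h$ and $\zeta^\top f'=-x$. Hence
\[
\frac{\partial\dot\varrho}{\partial\alpha}=-\frac{\zeta^\top(f''+f')}{\omega\varrho_0}=-\frac{h-x}{\omega\varrho_0}\ne0 .
\]
The parameter $L$ enters the Jacobian only by adding $L/\varrho_0$ to $\partial\dot\alpha/\partial\varrho$. Choose $L$ so that the block has positive determinant, and then choose $\epsilon$ so that $\sup\|\beta\|<b$. The equilibrium is now exponentially stable. Since $\dot w$ is a continuous function of $(\varrho,\alpha)$, it tends to $-c$ throughout the open basin of attraction. \hfill$\square$

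\end{document}
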